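\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bC{\mathbb{C}}
\def\one{\mathbf{1}}

\begin{document}

\title{Three regression models for matched lifetimes with censored and current status data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the censoring scheme of Patilea and Rolin, a failure that precedes the censoring time is dated with probability $p$, and is otherwise only known to have occurred. We ask which transformation models can be fitted to such data when every matched pair has its own baseline. For $0<p<1$ there are exactly three: proportional hazards, proportional odds and proportional reversed hazards. For any other link the regression coefficient is not identified, even if the censoring times are observed and nearly all pairs share one baseline. In the three models, the minimax squared error from $n$ pairs is of order $\min\{1,1/(n\kappa)\}$, uniformly in $n$ and $p$, with $\kappa=p^2$, $p(1-p)$ and $p^2(1-p)$ respectively. A weighted conditional logistic estimator attains this order. In larger matched sets the answer becomes arithmetic. The odds-rate model with parameter $\rho$ is identified from two-arm sets of some finite size if and only if $\rho$ is rational, and the probit model never is.
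\end{abstract}

\section{Introduction}

When a disease is detected, its date of onset cannot always be recovered. Patilea \& Rolin (2006) described this situation by a lifetime $T$, a censoring time $C$ and an independent Bernoulli$(p)$ variable $\Delta$, which produce the record
\begin{equation}\label{data}
(X,A)=\left\{
\begin{array}{lll}
(T,0)&\mbox{if}& T\leq C \mbox{ and } \Delta=1,\\
(C,1)&\mbox{if}& T>C,\\
(C,2)&\mbox{if}& T\leq C \mbox{ and } \Delta=0.
\end{array}\right.
\end{equation}
The scheme runs from current status data at $p=0$ to right-censored data at $p=1$. Bordes \emph{et al.} (2020) added covariates. They combined \eqref{data} with proportional hazards, and its mirror image with proportional reversed hazards. In each case an explicit formula eliminates the baseline.

For which regression models can the baseline be eliminated from such data? To free the question from any particular formula, we let the baseline change arbitrarily from one matched pair to the next, and ask whether the regression coefficient remains identified. This is also the problem faced in studies of twins or of paired organs.

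Partial answers are known at the two ends of the scheme. Under right censoring, the stratified partial likelihood handles Cox's model; see Holt \& Prentice (1974) and Ridder \& Tunal\i{} (1999). Khan \& Tamer (2007) estimate the coefficient up to scale without specifying the link. Lee (2008) treats a general known link by reweighting the complete pairs, a method that needs the follow-up to cover the range of the lifetimes. When $p=0$ and both subjects are inspected together, the data form a binary panel. Rasch (1960) handled the logistic link, and Chamberlain (2010) proved that no other link guarantees identification with bounded covariates. Davezies \emph{et al.} (2023) showed that further links can work in longer binary panels. Bonhomme (2012) studies in general the moment restrictions that remove fixed effects.

Chamberlain's theorem is the closest precedent for ours. Its proof is a convexity argument on four possible outcomes. Exact times make the data infinite-dimensional, and the absence of a moment restriction is then no longer enough, by itself, to produce two indistinguishable parameters. Exact times also change the answer, as Cox's model shows.

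We determine, for each $p$, all the links that are identified from pairs. We also find the order of the minimax risk jointly in $n$ and $p$. The main tool shows that, outside three exceptional models, every integrable function of the lifetimes truncated at the end of follow-up is a signed mixture of model densities. Its proof uses a continuous version of the order-statistics-indistinguishable sets of Gravin \emph{et al.} (2023). Together with a theorem on iterated integrals, the same tool treats the odds-rate and probit models in two-arm sets of any size.

Section \ref{sec:model} describes the model and section \ref{sec:est} the estimator. The theorems are stated in section \ref{sec:res} and proved in the Appendix.

\section{Matched censored and current status lifetimes}\label{sec:model}

\subsection{The latent model}

A \emph{link} is a known distribution function $\Phi$ on $\bR$ with a continuous, everywhere positive density. A \emph{baseline} is a continuous nondecreasing function $\alpha:[0,\infty)\to[-\infty,\infty]$ with $\alpha(0)=-\infty$. A finite $\alpha(\infty)$ corresponds to a cured fraction.

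A matched set consists of $m$ subjects, with covariates $Z_j\in\bR^d$, censoring times $C_j\in(0,\infty)$ and a shared random baseline $\alpha$. Write $Z=(Z_j)$, $C=(C_j)$ and $C_*=\min_jC_j$. The joint law of $(Z,C,\alpha)$ is unknown.

\medskip
\noindent\textbf{A1:} \textbf{a}) Given $(Z,C,\alpha)$, the lifetimes $T_j$ are independent and
$$
\bP(T_j\leq t\mid Z,C,\alpha)=\Phi\left(\alpha(t)+\beta^\top Z_j\right).
$$
\textbf{b}) The $\Delta_j$ are i.i.d. Bernoulli$(p)$ and independent of all the other variables.
\medskip

We observe $n$ independent copies of $(X_j,A_j,Z_j)_{j\leq m}$, with records formed as in \eqref{data}. Unless stated otherwise, $m=2$ and $D=Z_1-Z_2$.

Put $x_j=\beta^\top Z_j$, $F_j=\Phi(\cdot+x_j)$ and $S_j=1-F_j$. We may write $T_j=\inf\{t:\alpha(t)\geq U_j\}$, where, given $(Z,C,\alpha)$, the $U_j$ are independent with distribution functions $F_j$.

\subsection{Three links and three kinds of pairs}

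Proportional hazards, proportional odds and proportional reversed hazards correspond to
$$
\Phi_H(u)=1-\exp(-e^u),\qquad \Phi_O(u)=\frac{e^u}{1+e^u},\qquad \Phi_R(u)=\exp(-e^{-u}).
$$
We do not distinguish $\Phi(u)$ from $\Phi(au+b)$ with $a>0$, since this change only reparametrizes $\alpha$ and $\beta$. To the three links attach the events
$$
\mathcal E_H=\{T_1<T_2,\ T_1\leq C_*\},\quad
\mathcal E_O=\{T_1\leq C_*<T_2\},\quad
\mathcal E_R=\{T_1<T_2\leq C_*\}.
$$
With $v=\alpha(C_*)$, their conditional probabilities are $\int_{-\infty}^vS_2dF_1$, $F_1(v)S_2(v)$ and $\int_{-\infty}^vF_1dF_2$. Let $\bar{\mathcal E}$ be the event with the two subjects exchanged. The proportionality that defines each model gives, for its own event, the classical identity
\begin{equation}\label{ratio}
\bP(\mathcal E\mid Z,C,\alpha)=e^{\beta^\top D}\,\bP(\bar{\mathcal E}\mid Z,C,\alpha).
\end{equation}

These events are not observable, but their indicators have unbiased estimates. If $X_1\neq X_2$, define the \emph{kind} of the pair as its two labels $A_j$, listed in order of increasing $X_j$. Assign the weights $W_p$ below, and weight zero to ties and to all other kinds.
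$$
\begin{array}{c|ccc|c}
\mbox{link}&W_p(0,0)&W_p(0,1)&W_p(2,0)&\kappa_\Phi(p)\\ \hline
\Phi_H&1/p^2&1/p&0&p^2\\
\Phi_O&0&1/p&1/\{p(1-p)\}&p(1-p)\\
\Phi_R&1/p^2&0&-1/\{p(1-p)\}&p^2(1-p)
\end{array}
$$
The last column defines $\kappa_\Phi$. For every other link, set $\kappa_\Phi\equiv0$.

On $\{X_1<X_2\}$, the three kinds require the latent events
\begin{gather*}
\mathcal E_{00}=\{T_1\leq C_1,\ T_1<T_2\leq C_2\},\qquad
\mathcal E_{01}=\{T_1\leq C_1,\ T_1<C_2<T_2\},\\
\mathcal E_{20}=\{T_1\leq C_1<T_2\leq C_2\},
\end{gather*}
together with conditions on $(\Delta_1,\Delta_2)$ of probabilities $p^2$, $p$ and $p(1-p)$. Up to null sets,
$$
\mathcal E_H=\mathcal E_{00}\sqcup\mathcal E_{01},\qquad
\mathcal E_O=\mathcal E_{01}\sqcup\mathcal E_{20},\qquad
\mathcal E_{00}=\mathcal E_R\sqcup\mathcal E_{20}.
$$
Therefore, whenever $\kappa_\Phi(p)>0$,
\begin{equation}\label{unb}
\bE\left[W_p(\mbox{kind})\one(X_1<X_2)\mid T_1,T_2,Z,C,\alpha\right]=\one(\mathcal E),
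\end{equation}
and the same holds with the subjects exchanged.

\section{Weighted conditional likelihood estimation}\label{sec:est}

Following Patilea \& Rolin (2006) and Bordes \emph{et al.} (2020), estimate $p$ by
$$
\widehat p=\frac{\sum_{i,j}\one(A_{ij}=0)}{\sum_{i,j}\one(A_{ij}\neq1)}.
$$
Let $a_i$ be the kind of pair $i$, and let $\widetilde D_i$ be the covariate of its earlier record minus that of its later record. For a compact convex set $B\subset\bR^d$ with nonempty interior, define
$$
\ell_n(p,b)=\frac1n\sum_{i=1}^nW_p(a_i)\log\Phi_O(b^\top\widetilde D_i),
\qquad
\widehat\beta\in\arg\max_{b\in B}\ell_n(\widehat p,b).
$$
If $\widehat p$ or one of the weights is undefined, let $\widehat\beta$ be a fixed point of $B$. For $\Phi_H$, the criterion is an inverse probability weighted form of the partial likelihood of Holt \& Prentice (1974). Passing to either of the other two models changes only the weights. No baseline and no censoring distribution is estimated.

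\section{Identification and minimax results}\label{sec:res}

Fix $c\geq1$ and $0<\eta\leq1/(2d)$. The next assumption excludes degenerate designs and censoring that precedes all failures.

\medskip
\noindent\textbf{A2:} $\beta\in B$, $\|Z_j\|\leq c$, and the smallest eigenvalue of $\bE[DD^\top\one(|\alpha(C_*)|\leq c)]$ is at least $\eta$.
\medskip

Let $\mathcal P(\Phi,p)$ be the set of latent laws of a pair that satisfy \textbf{A1} and \textbf{A2}. We call $\beta$ identified in a model if any two members with the same law of the data have the same $\beta$.

\begin{theor}[Three links]\label{th:id}
The coefficient $\beta$ is identified in $\mathcal P(\Phi,p)$ if and only if $\kappa_\Phi(p)>0$. The admissible links are thus $\Phi_H$, $\Phi_O$ and $\Phi_R$ when $0<p<1$, only $\Phi_H$ when $p=1$, and none when $p=0$.
\end{theor}

The last assertion is compatible with Rasch's result because the two inspection times may differ.

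\begin{theor}[Minimax risk]\label{th:mm}
For every link,
$$
\inf_{\widetilde\beta}\ \sup_{\mathcal P(\Phi,p)}\bE\|\widetilde\beta-\beta\|^2\ \asymp\ \min\left\{1,\frac1{n\kappa_\Phi(p)}\right\},
\qquad n\geq1,\quad 0\leq p\leq1,
$$
with constants depending only on $\Phi,B,c,\eta$. The lower bound holds when $p$ is known. When $\kappa_\Phi(p)>0$, the upper bound is attained by $\widehat\beta$, which does not use $p$.
\end{theor}

So the precision is set by the rarer of the two kinds of pairs that $\widehat\beta$ uses, and the remaining kinds cannot improve its order. For $\Phi_O$ and $\Phi_R$, dating every failure is worse than dating half of them. The reason is that an undated failure reveals its censoring time.

The left-censoring scheme of Bordes \emph{et al.} (2020) becomes \eqref{data} under $t\mapsto1/t$. The same results hold for it, with the labels $1,2$ and the links $\Phi_H,\Phi_R$ exchanged. For matched pairs, their pairing of schemes with models is therefore forced only at $p=1$.

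For the remaining links, identification fails without any help from unfavorable censoring.

\begin{theor}[A small fraction of pairs destroys identification]\label{th:cont}
Let $\Phi$ be none of $\Phi_H,\Phi_O,\Phi_R$. There is a set $E\subset\bR$, containing $0$ and having no accumulation point, with the following property. Fix a law of $(Z,C)$ with $Z$ bounded and $C_j\leq\tau<\infty$, and a baseline $\alpha_0$ with $\Phi\circ\alpha_0$ absolutely continuous. Suppose that the support of $\beta^\top D$ does not meet $E$.

Then, for each $\zeta\in(0,1)$ and each $\beta'$ close enough to $\beta$, there are conditional laws $\nu,\nu'$ of $\alpha$ given $(Z,C)$, depending on $Z$ only, such that:
\begin{enumerate}
\item both give probability at least $1-\zeta$ to $\alpha_0$;
\item $(\beta,\nu)$ and $(\beta',\nu')$ give the same law to $(Z_j,C_j,T_j\wedge\tau)_{j\leq m}$, and hence to the data, for every $p$.
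\end{enumerate}
\end{theor}

For treatment--control pairs, this covers all but a discrete set of values of $\beta$. The theorem makes no claim about a particular design whose support meets $E$.

Finally, consider \emph{two-arm sets}, with $m_1\geq1$ subjects having $Z_j=1$ and $m_2\geq1$ subjects having $Z_j=0$. The odds-rate links of Dabrowska \& Doksum (1988) are
$$
\Phi_\rho(u)=1-(1+\rho e^u)^{-1/\rho},\qquad\rho>0 .
$$

\begin{theor}[Larger matched sets]\label{th:large}
\leavevmode
\begin{enumerate}
\item Let $\Phi=\Phi_\rho$ with $\rho=r/s$ for positive integers $r,s$, and let $0<p<1$. If $m_1,m_2\geq2s\max(r,s)$, then $\beta$ is identified among all laws satisfying \textbf{A1} and $\bP(|\alpha(C_*)|<\infty)>0$.
\item Let $\Phi$ be the normal distribution function, or $\Phi_\rho$ with $\rho$ irrational. Then the conclusion of Theorem \ref{th:cont} holds for all $m_1,m_2$ and every $\beta\neq0$.
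\end{enumerate}
\end{theor}

The bound in the first part is not optimized, and we do not classify all links for $m\geq3$.

\section{Appendix}

\subsection{Notation}

For a signed measure, $\|\cdot\|$ is the total variation norm. A \emph{type} is a probability law for the baseline, or for the baseline and the censoring times. Given a countable set $\Theta$ of types, an element of $\ell^1(\Theta)$ is a signed mixture of them.

Fix a statistic of the matched set. Let $Q_x\theta$ be its law under the type $\theta$ and the indices $x=(x_j)$, and extend $Q_x$ linearly to $\ell^1(\Theta)$. Since $x$ enters only through the law of $(U_j)$,
\begin{equation}\label{cont}
\|Q_x-Q_{x'}\|\leq\sum_j\int|\Phi'(u+x_j)-\Phi'(u+x'_j)|\,du .
\end{equation}
The right side tends to zero with $x-x'$.

An operator $Q$ into a Banach space $\mathcal V$ is \emph{$K$-onto} if every $f\in\mathcal V$ equals $Q\mu$ for some $\mu$ with $\|\mu\|\leq K\|f\|$. We use the successive approximation step of the open mapping theorem. If every $f$ admits $\mu$ with $\|\mu\|\leq K\|f\|$ and $\|Q\mu-f\|\leq\|f\|/2$, then $Q$ is $2K$-onto. In particular, any operator within $1/(2K)$ of a $K$-onto operator is $2K$-onto.

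\subsection{The exceptional links}

Let $E$ be the set of differences $\delta=x_1-x_2$ for which the five functions
\begin{equation}\label{five}
1,\qquad F_1(v),\qquad F_2(v),\qquad\int_{-\infty}^vF_1dF_2,\qquad\int_{-\infty}^vF_2dF_1
\end{equation}
are linearly dependent on $\bR$. Their span contains $F_1F_2$.

\begin{lem}\label{lem:E}
If $\Phi$ is none of $\Phi_H,\Phi_O,\Phi_R$, then $E$ has no accumulation point.
\end{lem}

\begin{proof}
The maps $\psi_\delta(y)=\Phi(\Phi^{-1}(y)+\delta)$ commute, fix $0$ and $1$, and have a continuous positive derivative on $(0,1)$. Let $\delta\in E\setminus\{0\}$ and $\psi=\psi_\delta$. Then $\psi$ is not affine. Differentiating a relation among the functions \eqref{five} gives
$$
l(y)\psi'(y)=\tilde l(\psi(y)),
$$
where $l,\tilde l$ are affine functions. Since $\psi'>0$, neither is identically zero.

Suppose $l(y_0)=0$ with $0<y_0<1$. Then $(y-y_0)\psi'(y)=e\{\psi(y)-\psi(y_0)\}$ for a constant $e$. Letting $y\to y_0$ gives $e=1$, which makes $\psi$ affine. Hence $l$ and $\tilde l$ have no zero in $(0,1)$.

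By separation of variables, $\int dy/l$ and $\int dy/\tilde l$ diverge at the same endpoints. If $l,\tilde l$ vanish at $0$, then $\psi(y)$ is a power of $y$. If they vanish at $1$, then $1-\psi(y)$ is a power of $1-y$. In the remaining case call $\delta$ \emph{regular}. Then $\psi$ is analytic near $[0,1]$, and $N=\psi''/\psi'=(\tilde l'-l')/l$. So $1/N$ is affine with no zero on $[0,1]$. In particular $\psi$ is strictly convex or strictly concave, and $\lambda=\psi'(0)$ is positive and different from $1$.

Suppose that there are at least three regular values. For one of them, Koenigs' linearization theorem gives an analytic germ $k$ with $k(0)=0$, $k'(0)=1$ and $k\circ\psi=\lambda k$. An analytic germ that commutes with multiplication by $\lambda$ is linear. Thus the same $k$ linearizes every regular $\psi_\delta$, and distinct regular values have distinct multipliers $\lambda$.

Put $g=k''/k'$ and $g_i=g^{(i)}(0)$. From $N=g-(g\circ\psi)\psi'$ we obtain
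\begin{align*}
N(0)&=(1-\lambda)g_0,\\
N'(0)&=(1-\lambda)\{g_1(1+\lambda)-g_0^2\lambda\},\\
N''(0)&=(1-\lambda)\{g_2(1+\lambda+\lambda^2)-g_0g_1(\lambda+4\lambda^2)-g_0^3(\lambda-2\lambda^2)\}.
\end{align*}
Here $g_0\neq0$. Since $1/N$ is affine, $NN''=2(N')^2$. At $0$ this reads
$$
(g_0g_2-2g_1^2)(1+\lambda+\lambda^2)=(2g_1-g_0^2)(g_1-g_0^2)\lambda .
$$
This quadratic equation has three roots, so $g_1=g_0^2$ or $2g_1=g_0^2$.

If $g_1=g_0^2$, then $N(y)=(1-\lambda)g_0/(1-g_0y)$, so $g_0<1$. Integration gives $1-g_0\psi(y)=(1-g_0y)^\lambda$, which is impossible at $y=1$. Hence $2g_1=g_0^2$. Then $(1/N)'=-1/2$, and $\psi$ is a M\"obius map fixing $0$ and $1$. Such a map multiplies the odds by a constant.

It follows that, apart from at most two points, $E$ lies in the union of the sets
$$
E_*=\{\delta:\ h_*(\cdot+\delta)-h_*\mbox{ is constant}\},\qquad h_*=\Phi_*^{-1}\circ\Phi,\quad *\in\{H,O,R\}.
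$$
Each $E_*$ is a closed subgroup of $\bR$. If $E_*=\bR$, Cauchy's equation makes $h_*$ affine, which is excluded. So all three subgroups are discrete.
\end{proof}

\subsection{Signed mixtures of baselines}

The first lemma constructs a change of time after which only ranks carry information. Its inductive use of exponential gaps follows the idea of the discrete construction in Gravin \emph{et al.} (2023).

\begin{lem}\label{lem:rank}
Let $\mathcal I$ be a bounded open interval and $\epsilon>0$. Let $\mathbf u$ be a random strictly increasing tuple of reals, of random length $|\mathbf u|\leq m$. There are laws $\lambda_k$ on $\bR^k$, with $\lambda_1$ uniform on $\mathcal I$, and a random $C^1$ map $\gamma:\bR\to\mathcal I$ with $\gamma'>0$, independent of $\mathbf u$, such that
$$
\bE\left\|\mathcal L(\gamma(\mathbf u)\mid\mathbf u)-\lambda_{|\mathbf u|}\right\|\leq\epsilon .
$$
Moreover, the values of $\gamma$ at any $m$ distinct points have a joint density.
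\end{lem}

\begin{proof}
Take $\mathcal I=(0,1)$, keep $m$ fixed, and use induction on the maximal length of $\mathbf u$. For length zero take $\gamma=m^{-1}\sum_{i=1}^m\xi_i\Phi_O^{\,i}$, with $\xi_i$ independent and uniform on $(0,1)$. A Vandermonde determinant gives the joint densities.

For the induction step, delete the first entry of $\mathbf u$. Let $\tilde\gamma$ and $\tilde\lambda_k$ serve the shortened tuple with error $\epsilon/2$. Put
$$
\gamma(u)=\xi+\exp\{L(\tilde\gamma(u)-2)\},
$$
where $\xi$ is independent and uniform on $(0,1-e^{-L})$. Joint densities are preserved.

Fix $u_1<\dots<u_k$ and put $y_i=\tilde\gamma(u_i)$. For $i\geq2$,
\begin{equation}\label{gap}
\gamma(u_i)=\gamma(u_1)+e^{L(y_i'-2)},\qquad y_i'=y_i+L^{-1}\log\left(1-e^{-L(y_i-y_1)}\right).
\end{equation}
Given $\tilde\gamma$, the law of $\gamma(u_1)$ is within $2e^{-L}$ of $\lambda_1$. As $L\to\infty$, the injective map $y\mapsto(y_1,y_2',\dots,y_k')$ tends to the identity, locally in $C^1$, on $\{y_1<\dots<y_k\}$. Since $y$ has a density, a change of variables and Scheff\'e's lemma show that
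$$
\mathcal L(\gamma(u_1),y_2',\dots,y_k')\longrightarrow\lambda_1\otimes\mathcal L(y_2,\dots,y_k)
$$
in total variation. Let $\lambda_k$ be the image of $\lambda_1\otimes\tilde\lambda_{k-1}$ under the first formula in \eqref{gap}, which does not involve the values $u_i$. By dominated convergence over $\mathbf u$, the error is at most $\epsilon$ for large $L$.
\end{proof}

A strictly increasing map $\gamma:\bR\to(0,\infty)$ defines the baseline $\alpha(t)=\sup\{u:\gamma(u)\leq t\}$, under which $T_j=\gamma(U_j)$ almost surely. We use such maps in two settings. A pair is viewed as a two-arm set with $m_1=m_2=1$, and $F_1,F_2$ refer to the two arms.

\medskip
\noindent\textbf{(F) Follow-up until time $1$.} The statistic is $(T_j\wedge1)_{j\leq m}$. Equip $(0,1]$ with Lebesgue measure plus a unit atom at $1$. The space $\mathcal V$ consists of the integrable functions on $(0,1]^m$ that are symmetric within arms.

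A \emph{configuration} is a sequence of cuts $-\infty=b_0\leq b_1\leq\dots\leq b_m$ with $b_m$ finite. Its \emph{slots} are the intervals $(b_{k-1},b_k]$. The \emph{pattern} lists, for each slot, the arms of the subjects whose $U_j$ falls in it, in order of increasing $U_j$.

\medskip
\noindent\textbf{(RC) Right-censored pairs.} The statistic is $(T_j\wedge C_j,\one(T_j>C_j))_{j=1,2}$, and $\mathcal V=L^1(((0,1)\times\{0,1\})^2)$.

A configuration consists of two levels $v_1\neq v_2$ and a cut $b\in[-\infty,\infty]$, which divides $\bR$ into two slots. The pattern gives the order and the slots of the two values $U_j\wedge v_j$, and the labels $\one(U_j>v_j)$.
\medskip

In both settings there are finitely many patterns. Call the pattern \emph{complete} at $x$ if zero is the only function of it that has mean zero under every configuration.

\begin{lem}\label{lem:onto}
In either setting, suppose that the pattern is complete at $x$. Then there are a countable set of types $\Theta$ and $K<\infty$ such that $Q_x:\ell^1(\Theta)\to\mathcal V$ is $K$-onto. Every $Q_{x'}$ also maps $\ell^1(\Theta)$ into $\mathcal V$.
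\end{lem}

\begin{proof}
Let $r(\omega)$ be the vector of pattern probabilities under the configuration $\omega$. By completeness these vectors span the whole space. For each pattern $w_0$, write its unit vector as a finite sum $\sum_ic_ir(\omega_i)$. Let $K_0$ be the largest of the sums $\sum_i|c_i|$.

A \emph{box} prescribes pairwise distinct open intervals of one fine dyadic grid for the subjects. In (F), some subjects may be assigned the point $1$ instead. In (RC), the labels are prescribed too. Let $\Lambda$ be the uniform law on a box, symmetrized within arms. Add grid intervals if needed, so as to have $m$ of them, $\mathcal I_1<\dots<\mathcal I_m$. On matching slot $k$ with $\mathcal I_k$, the box defines a pattern $w_0$ with at most one subject per slot. Take the corresponding $c_i$ and $\omega_i$.

Apply Lemma \ref{lem:rank} to $\mathcal I_k$ and to the tuple of values in slot $k$, with $\omega_i$ chosen uniformly at random. This gives maps $\gamma_k$, which we take independent. Define the type $\theta_i$ by letting $\gamma=\gamma_k$ on slot $k$ of $\omega_i$. In (F) put $\gamma(u)=1+e^u$ for $u>b_m$, and in (RC) put $C_j=\gamma(v_j)$. The last assertion of Lemma \ref{lem:rank} shows that $Q_{x'}\theta_i\in\mathcal V$ for every $x'$.

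For a pattern $w$, let $\Lambda_w$ be the law obtained by drawing the times of each slot independently from the laws given by Lemma \ref{lem:rank}. The times are assigned to the subjects according to $w$, symmetrically within arms, and subjects in no slot receive the time $1$. This law does not depend on $i$, and $\Lambda_{w_0}=\Lambda$. For a small enough error in Lemma \ref{lem:rank},
$$
\Big\|Q_x\theta_i-\sum_wr_w(\omega_i)\Lambda_w\Big\|\leq\frac1{4K_0}\quad\mbox{for all }i.
$$
Multiplying by $c_i$ and summing gives $\|\sum_ic_iQ_x\theta_i-\Lambda\|\leq1/4$. The constant $K_0$ does not depend on the box.

Let $\Theta$ collect the types built for all boxes. Given $f\in\mathcal V$, average it over the cells of a fine grid, and discard the cells in which two subjects share an interval. The result is within $\|f\|/4$ of $f$. It is a combination of the laws $\Lambda$ whose coefficients have absolute sum at most $\|f\|$. Successive approximation now gives $K=2K_0$.
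\end{proof}

The next lemma converts signed mixtures into probability mixtures.

\begin{lem}\label{lem:equal}
Let $Q,Q':\ell^1(\Theta)\to\mathcal V$ send types to probability laws. Suppose that $Q$ is $K$-onto, that $\|Q-Q'\|\leq\epsilon$, and that $0<K\epsilon\leq\zeta<1$. For any $\theta_0\in\Theta$ there are probabilities $\nu,\nu'$ on $\Theta$, each with mass at least $1-\zeta$ at $\theta_0$, such that
$$
Q\nu=Q'\nu',\qquad|\nu-\nu'|\leq(K\epsilon/\zeta)\,\nu'.
$$
\end{lem}

\begin{proof}
Let $\nu_0$ be the mass $1-\zeta$ at $\theta_0$. Given $\nu_k\geq0$, choose $\mu_k$ with $Q\mu_k=(Q'-Q)\nu_k$ and $\|\mu_k\|\leq K\epsilon\|\nu_k\|$. Then choose $\nu_{k+1}\geq\zeta|\mu_k|/(K\epsilon)$ of mass exactly $\zeta\|\nu_k\|$.

The sum $\nu'=\sum_k\nu_k$ is a probability. Put $\nu=\nu'+\sum_k\mu_k$. Then $|\nu-\nu'|\leq(K\epsilon/\zeta)(\nu'-\nu_0)$, so that $\nu\geq\nu_0$. Finally $Q\nu=Q\nu'+(Q'-Q)\nu'=Q'\nu'$, which also shows that $\nu$ has mass one.
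\end{proof}

\begin{lem}\label{lem:comp}
For pairs, the pattern is complete in {\rm(F)} if $x_1-x_2\notin E$. It is complete in {\rm(RC)} if the hazard rates of $F_1$ and $F_2$ are not proportional.
\end{lem}

\begin{proof}
Let $h$ be a function of the pattern with mean zero under all configurations.

(F) Take $b_1=b_2=v$. Five patterns are possible, with probabilities $S_1S_2$, $F_1S_2$, $S_1F_2$, $\int F_1dF_2$ and $\int F_2dF_1$, evaluated at $v$. These span the same space as \eqref{five}, so $h$ vanishes on the five patterns. The same argument applies to $b_1=-\infty$ and $b_2=v$.

Only the two patterns with one subject in each slot remain. Letting $b_2\to\infty$, their values give a linear relation between $F_1(b_1)S_2(b_1)$ and $S_1(b_1)F_2(b_1)$. Hence these values vanish too.

(RC) Take $b=\infty$ and $v_1<v_2$. Let $h_{aa'}$ be the value of $h$ when subject $1$ comes first and the labels are $a,a'$. Differentiating $\bE h=0$ in $v_2$ gives
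$$
(h_{00}-h_{01})F_1(v_1)+(h_{10}-h_{11})S_1(v_1)=0 .
$$
Both differences are therefore zero. With the symmetric argument, $h$ depends only on the first subject $j$ and its label $a$. Call its value $h(j,a)$. For $v_1<v_2$,
$$
h(1,0)\int_{-\infty}^{v_1}S_2dF_1+h(2,0)\int_{-\infty}^{v_1}S_1dF_2+h(1,1)S_1(v_1)S_2(v_1)=0 .
$$
Letting $v_1\to-\infty$ gives $h(1,1)=0$, and similarly $h(2,1)=0$. Differentiation then gives a linear relation between the two hazards, so $h(1,0)=h(2,0)=0$. The case $b=-\infty$ is identical.

Finally take $v_1<b<v_2$. The four patterns with subject $1$ in the first slot and subject $2$ in the second have as probabilities the products of $F_1(v_1)$ or $S_1(v_1)$ with $F_2(v_2)-F_2(b)$ or $S_2(v_2)$. These products are linearly independent, so $h$ vanishes there. Exchanging the subjects completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:cont}}

Take $E$ from Lemma \ref{lem:E}, and rescale time so that $\tau=1$. The support of $x=(\beta^\top Z_j)$ is compact. By Lemmas \ref{lem:onto} and \ref{lem:comp}, each of its points has a countable set of types that makes $Q_x$ onto in (F). By \eqref{cont} the same set serves a neighborhood of that point, with the constant doubled. A finite cover yields one countable $\Theta$ and one $K$ for the whole support. Add to $\Theta$ the point mass $\theta_0$ at $\alpha_0$.

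Since $Z$ is bounded, \eqref{cont} gives $\|Q_x-Q_{x'}\|\leq\zeta/K$ for $x'=(\beta'^\top Z_j)$, uniformly in $Z$, once $\beta'$ is close to $\beta$. Lemma \ref{lem:equal} supplies the two mixtures for each value of $Z$.

The conditions $Q_x\nu=Q_{x'}\nu'$ and $\nu(\theta_0),\nu'(\theta_0)\geq1-\zeta$ define a closed set of triples $(Z,\nu,\nu')$ in a Polish space. By the Jankov--von Neumann theorem, the mixtures can be chosen as Borel functions of $Z$ outside a null set. Drawing $\alpha$ independently of $C$ given $Z$ proves the equality of laws. Since $\bP(T_j=\tau)=0$, each record is almost surely a function of $(C_j,T_j\wedge\tau,\Delta_j)$. \qed

\subsection{Proof of Theorems \ref{th:id} and \ref{th:mm}}

Write $\kappa=\kappa_\Phi(p)$. The constants hidden in $\lesssim$ do not depend on $n$ or $p$.

\subsubsection{Upper bound}

Since $B$ is bounded, we may assume $\kappa>0$. Let $\Pi=\bP(\mathcal E\cup\bar{\mathcal E}\mid Z,C,\alpha)$. By \eqref{ratio} and \eqref{unb}, the mean of $\ell_n(p,b)$ is
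$$
\ell(b)=\bE\left[\Pi\left\{\Phi_O(\beta^\top D)\log\Phi_O(b^\top D)+\Phi_O(-\beta^\top D)\log\Phi_O(-b^\top D)\right\}\right].
$$
Thus $\nabla\ell(\beta)=0$ and $-\nabla^2\ell(b)=\bE[\Pi\,\Phi_O'(b^\top D)DD^\top]$. On $\{|\alpha(C_*)|\leq c\}$, the variable $\Pi$ is bounded away from zero. By \textbf{A2}, $\ell$ is uniformly strongly concave on $B$. When the weights are defined, the inequality $\ell_n(\widehat p,\widehat\beta)\geq\ell_n(\widehat p,\beta)$ therefore gives
\begin{equation}\label{basic}
\|\widehat\beta-\beta\|\lesssim\sup_{b\in B}\|\nabla\ell_n(\widehat p,b)-\nabla\ell(b)\| .
\end{equation}

For each of the two kinds $a$ in use, let $G_a(b)$ be its contribution to $\nabla\ell_n(p,b)$. This kind has probability at most $2/|W_p(a)|$, and $|W_p(a)|\leq1/\kappa$. Hence $\bE G_a$ is bounded. Also, $G_a$ and its derivatives up to order $d$ have variances $\lesssim1/(n\kappa)$. Sobolev's inequality on a ball containing $B$ yields
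$$
\bE\sup_B\|G_a-\bE G_a\|^2\lesssim1/(n\kappa).
$$

Put $p_*=p$ for $\Phi_H$ and $p_*=p(1-p)$ for the other two links. Let $e=|\widehat p-p|/p_*$, with $e=1$ if $\widehat p$ is undefined. If $e\leq1/2$, the weights are defined and $|W_{\widehat p}(a)/W_p(a)-1|\lesssim e$. Use \eqref{basic} in that case, and the diameter of $B$ otherwise, to get
$$
\|\widehat\beta-\beta\|\lesssim\min(e,1)+\sum_a\sup_B\|G_a-\bE G_a\| .
$$

The difference $\widehat p-p$ is the ratio of $\sum\one(T_{ij}\leq C_{ij})(\Delta_{ij}-p)$ to $\sum\one(T_{ij}\leq C_{ij})$. The numerator has second moment at most $2np(1-p)$. The denominator has variance at most $n$, and mean $\gtrsim n$ by \textbf{A2}. Chebyshev's inequality gives
$$
\bE\min(e,1)^2\lesssim\frac{p(1-p)}{np_*^2}+\frac1n\lesssim\frac1{n\kappa}.
$$
This proves the upper bound, and with it identification when $\kappa>0$.

\subsubsection{Lower bounds}

Let $Z_2=0$, and let $Z_1$ be uniform on the basis vectors $e_1,\dots,e_d$. The eigenvalue condition in \textbf{A2} holds as soon as $\bP(\alpha(C_*)=0\mid Z)\geq1/2$.

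If $\Phi$ is not one of the three links, take $\beta$ interior to $B$ with no coordinate in $E$. Apply Theorem \ref{th:cont} with $C_j=1$, $\alpha_0(1)=0$ and $\zeta=1/2$. It gives two fixed, distinct coefficients that are indistinguishable for every $p$. Both theorems follow for such links.

For the three links, take $\beta$ interior to $B$ with $\beta_1\neq0$, and $\beta'=\beta+te_1$ with $t>0$ small. Each construction below provides a statistic for which $Q_x$ is onto at $x=(\beta_1,0)$, and a type $\theta_0$ with $\alpha(C_*)=0$. For pairs with $Z_1=e_1$, use the mixtures of Lemma \ref{lem:equal} with $\zeta=1/2$. For the other pairs, use $\theta_0$ under both coefficients. Let $P,P'$ be the resulting laws of the data of one pair.

Let $\mathsf H^2$ denote the squared Hellinger distance. The three links have finite Fisher information for location, so the two laws of $U_1$ satisfy $\mathsf H^2\lesssim t^2$, and the bound \eqref{cont} is $\lesssim t$. Lemma \ref{lem:equal} then gives $\mathsf H^2(\nu,\nu')\lesssim t^2$. Consequently the two laws of $(Z,C,\alpha,U_1,U_2)$ satisfy $\mathsf H^2\lesssim t^2$.

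Put $(\pi_0,\pi_1,\pi_2)=(p,1,1-p)$. The restriction of $P$ to $\{A_1=a,A_2=a'\}$ is $\pi_a\pi_{a'}R_{aa'}$. Here $R_{aa'}$ is an image of a restriction of the latent law, and does not involve $p$. Thus
\begin{equation}\label{hell}
\mathsf H^2(P,P')=\sum_{a,a'}\pi_a\pi_{a'}\mathsf H^2(R_{aa'},R'_{aa'}),\qquad\mathsf H^2(R_{aa'},R'_{aa'})\lesssim t^2 .
\end{equation}

\emph{(a) Matching the pairs with no label $2$, for $\Phi_O$ and $\Phi_R$.} The hazard rates of these links tend to $1$ at infinity, so two distinct translates cannot be proportional. Lemmas \ref{lem:onto} and \ref{lem:comp} apply in (RC). For $\theta_0$, add a type built as in Lemma \ref{lem:onto} with $(v_1,v_2)=(0,1)$. Then $R_{aa'}=R'_{aa'}$ for $a,a'\in\{0,1\}$, and \eqref{hell} gives $\mathsf H^2(P,P')\lesssim(1-p)t^2$.

\emph{(b) Matching the pairs with no label $0$, for all three links.} Take $C_1=1$ and $C_2=2$. Use four deterministic baselines, with $\alpha(1)\in\{0,1\}$ and $\alpha(2)\in\{2,3\}$, and let $\theta_0$ have $\alpha(1)=0$. The statistic is $(\one(T_j\leq C_j))_{j=1,2}$. Its four laws form a tensor product basis of $\bR^4$. Then $R_{aa'}=R'_{aa'}$ for $a,a'\in\{1,2\}$, and $\mathsf H^2(P,P')\lesssim pt^2$.

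\emph{(c) Matching the pairs with at most one label $0$, for $\Phi_H$ and $\Phi_R$.} Take $C_1=C_2=1$ and the statistic of (b). For $0<\sigma<1$ and $v\in\bR$, define a type by
$$
\gamma(u)=\xi+\sigma\Phi_O(u)\quad(u\leq v),\qquad\gamma(u)=1+e^u\quad(u>v),
$$
with $\xi$ uniform on $(0,1-\sigma)$. Then $\alpha(1)=v$.

The functions $1,F_1,F_2,F_1F_2$ are linearly independent. Indeed, their span is that of four distinct powers of $S_2$ for $\Phi_H$, and of $F_2$ for $\Phi_R$. Hence finitely many values of $v$, including $v=0$, make $Q_x$ onto $\bR^4$. The resulting $\nu,\nu'$ do not depend on $\sigma$.

Given $v$ and $(U_1,U_2)$, any single dated failure has a law within $2\sigma$ of the uniform law. As the two laws of the statistic agree, $\|R_{aa'}-R'_{aa'}\|\leq4\sigma$ unless $a=a'=0$. Therefore $\mathsf H^2(P,P')\lesssim p^2t^2+\sigma$. For $p>0$ choose $\sigma=p^2t^2$.

\medskip
For $\Phi_H$ use (c). For $\Phi_O$ use the better of (a) and (b), and for $\Phi_R$ the better of (a) and (c). At $p=0$ use (b) for all three links. In every case $\mathsf H^2(P,P')\lesssim\kappa t^2$. In particular $P=P'$ when $\kappa=0$, which completes Theorem \ref{th:id}.

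Now let $t$ be a small constant times $\min\{1,(n\kappa)^{-1/2}\}$, so that $n\mathsf H^2(P,P')\leq1/4$. Le Cam's two-point inequality bounds the maximal risk from below by $t^2/16$. \qed

\subsection{Proof of Theorem \ref{th:large}}

Write $\vartheta=e^\beta$.

\subsubsection{Rational $\rho$}

Averaged over $\Delta_j$, the observable variables
\begin{gather*}
\one(X_j>t)\{\one(A_j=1)+\one(A_j=0)/p\},\\
\one(X_j>t)\{\one(A_j=1)+\one(A_j=2)/(1-p)\}
\end{gather*}
equal $\one(T_j>t,C_j>t)$ and $\one(C_j>t)$ respectively. Let $M$ be the law of $y=(S_1(\alpha(t)),S_2(\alpha(t)))$ restricted to $\{C_*>t\}$. Taking products over the subjects shows that the data determine $\int y_1^ky_2^l\,dM$ for $k\leq m_1$ and $l\leq m_2$. By continuity of $\alpha$, we may choose $t$ so that $M$ charges $(0,1)^2$.

The measure $M$ is carried by the origin and the curve
$$
\Gamma_\vartheta=\{y\in(0,1]^2:\ y_1^{-\rho}-1=\vartheta(y_2^{-\rho}-1)\}.
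$$
With $z,z'$ ranging over the $s$-th roots of unity, put
$$
P_\vartheta(y)=(y_1y_2)^{rs}\prod_{z,z'}\left\{zy_1^{-\rho}-1-\vartheta(z'y_2^{-\rho}-1)\right\}.
$$
The product is a polynomial in $y_1^{-r}$ and $y_2^{-r}$, of degree $s$ in each. So $P_\vartheta$ is a polynomial of degree at most $rs$ in each variable. It vanishes on $\Gamma_\vartheta$ and, by continuity, at the origin.

Suppose that another latent law, with $\vartheta'\neq\vartheta$ and measure $M'$, gives the same data. Then $\int|P_\vartheta|^2dM'=\int|P_\vartheta|^2dM=0$. On $\Gamma_{\vartheta'}$, each factor in braces is affine in $y_2^{-\rho}$, with slope $z\vartheta'-z'\vartheta\neq0$. Hence $M'$ is carried by the origin and at most $s^2$ other points. By symmetry, so is $M$.

Polynomials of degree $2s^2$ interpolate arbitrary values on $2s^2+1$ points, so $M=M'$. But $\Gamma_\vartheta$ and $\Gamma_{\vartheta'}$ do not meet in $(0,1)^2$, which is a contradiction.

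\subsubsection{Irrational $\rho$ and the normal link}

For a word $w=j_1\cdots j_k$ in the letters $1,2$, put
$$
I_w(a,b)=\int_{a<u_1<\dots<u_k\leq b}dF_{j_1}(u_1)\cdots dF_{j_k}(u_k),\qquad I_w(b)=I_w(-\infty,b),
$$
with $I_\emptyset=1$. We use two known facts.

The first is Theorem 1 of Deneufch\^atel \emph{et al.} (2011). Let $\mathcal K\supset\bC$ be a field of meromorphic functions on an interval, closed under differentiation, and let $f_i\in\mathcal K$. Suppose that no nontrivial constant linear combination of the $f_i$ has a primitive in $\mathcal K$. Then the iterated integrals of the $f_i$, indexed by all words, are linearly independent over $\mathcal K$.

The second is the completeness of order statistics, applied to each arm. A bounded function of two independent samples that is symmetric within samples, and has mean zero for all absolutely continuous $F_1,F_2$, vanishes almost everywhere.

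\begin{lem}\label{lem:ind}
For the links in the second part of Theorem \ref{th:large}, and for $\beta\neq0$, the functions $I_w(\cdot)$ are linearly independent on every interval.
\end{lem}

\begin{proof}
They are analytic, so it suffices to prove independence on $\bR$. For the normal link, take $t=u$ and $y_j=F_j'$. For $\Phi_\rho$, take $t=\rho e^u$ and
$$
y_1=S_1=(1+\vartheta t)^{-1/\rho},\qquad y_2=S_2=(1+t)^{-1/\rho}.
$$
In both cases $y_j'/y_j\in\bC(t)$, and no monomial $y_1^ky_2^l$ with $(k,l)\in\mathbb Z^2\setminus\{0\}$ is rational. It follows that $y_1,y_2$ are algebraically independent over $\bC(t)$. Otherwise, dividing a shortest relation by one of its terms and differentiating would give a shorter one. Hence $\sigma:(y_1,y_2)\mapsto(2y_1,3y_2)$ defines an automorphism of $\mathcal K=\bC(t,y_1,y_2)$. It commutes with differentiation, and its fixed field is $\bC(t)$.

Consider nonzero functions $f_{kl}\in\bC(t)y_1^ky_2^l$, with distinct indices $(k,l)\neq0$. They are eigenvectors of $\sigma$, with distinct eigenvalues $2^k3^l\neq1$. The derivatives of elements of $\mathcal K$ form a $\sigma$-invariant vector space. So if a nontrivial combination of the $f_{kl}$ has a primitive in $\mathcal K$, then some single $f_{kl}$ has one, say $g$. The difference $\sigma g-2^k3^lg$ is constant, and becomes zero after a suitable constant is added to $g$. Then $g=R\,y_1^ky_2^l$ with $R\in\bC(t)$.

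For the normal link, apply this to $f_{10}=y_1$ and $f_{01}=y_2$. We would get $R'-(t+x_j)R=1$. A solution can have no pole, and a polynomial solution is excluded by its degree. The first fact now proves the lemma for this link.

For $\Phi_\rho$, take $f_{kl}=y_1^ky_2^{l-1}y_2'$ with $k,l\geq1$. We would get
$$
\rho R'-\left(\frac{k\vartheta}{1+\vartheta t}+\frac l{1+t}\right)R=-\frac1{1+t}.
$$
A pole of $R$ would give the left side a pole of order at least two. So $R$ is a polynomial, say of degree $e$. Since $\rho e\neq k+l$, the left side has exact order $t^{e-1}$ at infinity, and thus $e=0$. The residue at $-1/\vartheta\neq-1$ then forces $R=0$, which is impossible. By the first fact, the iterated integrals $J_\omega$ of the forms $\eta_{kl}=y_1^ky_2^{l-1}dy_2$, taken from $u=-\infty$, are linearly independent over $\mathcal K$.

Every polynomial one-form in $(y_1,y_2)$ is the differential of a polynomial plus a constant combination of the $\eta_{kl}$. Integration by parts, with induction on the length of $\omega$, shows that the integral of $J_\omega$ against such a form is a polynomial combination of the $J$'s. Therefore
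$$
I_w=\sum_\omega P_{w,\omega}(S_1,S_2)\,J_\omega ,
$$
with polynomials $P_{w,\omega}$ that are the same for all absolutely continuous $F_1,F_2$.

Suppose that $\sum_wa_wI_w=0$ for our link. By the independence of the $J_\omega$ and of $y_1,y_2$, each polynomial $\sum_wa_wP_{w,\omega}$ is zero. The relation then holds for all absolutely continuous $F_1,F_2$. Scaling the two densities below a fixed point separates the words according to their numbers of letters $1$ and $2$. Within each group, the second fact gives $a_w=0$.
\end{proof}

We can now check completeness in (F). Suppose that a pattern has the word $w_k$ in slot $k$, and leaves $n_j$ subjects of arm $j$ above $b_m$. Its probability is a combinatorial constant times
$$
S_1(b_m)^{n_1}S_2(b_m)^{n_2}\prod_{k=1}^mI_{w_k}(b_{k-1},b_k).
$$
Splitting the domain of integration gives Chen's identity, $I_w(b)=\sum_{w=w'w''}I_{w'}(a)I_{w''}(a,b)$. Solved recursively, it expresses $I_w(a,b)$ as a polynomial in the integrals at $a$ and at $b$. A product of integrals at one point is a sum of such integrals, over the shuffles of the words. Hence the mean of a function $h$ of the pattern has the form
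$$
\sum a_{w_1,\dots,w_m}I_{w_1}(b_1)\cdots I_{w_m}(b_m),
$$
with coefficients that depend on $h$ but not on $F_1,F_2$.

If this mean vanishes for all $b_1<\dots<b_m$, Lemma \ref{lem:ind} forces every coefficient to vanish. Then $h$ has mean zero for all absolutely continuous $F_1,F_2$, and the second fact gives $h=0$. The pattern is thus complete. Lemma \ref{lem:onto}, the bound \eqref{cont} and Lemma \ref{lem:equal} finish the proof, as they did for Theorem \ref{th:cont}. \qed

\section*{References}
\small
\begin{description}
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} \textbf{80}, 1337--1385.
\item Bordes, L., Pardo, M.C., Paroissin, C. \& Patilea, V. (2020). Modified Cox regression with current status data. arXiv:2002.10412.
\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} \textbf{78}, 159--168.
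\item Dabrowska, D.M. \& Doksum, K.A. (1988). Estimation and testing in a two-sample generalized odds-rate model. \emph{J. Amer. Statist. Assoc.} \textbf{83}, 744--749.
\item Davezies, L., D'Haultf{\oe}uille, X. \& Mugnier, M. (2023). Fixed-effects binary choice models with three or more periods. \emph{Quantitative Economics} \textbf{14}. arXiv:2009.08108.
\item Deneufch\^atel, M., Duchamp, G.H.E., Hoang Ngoc Minh, V. \& Solomon, A.I. (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. In \emph{Algebraic Informatics}, Lecture Notes in Computer Science \textbf{6742}, 127--139.
\item Gravin, N., Sun, E. \& Tang, Z.G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. \emph{Proceedings of FOCS 2023}. arXiv:2204.01418.
\item Holt, J.D. \& Prentice, R.L. (1974). Survival analyses in twin studies and matched pair experiments. \emph{Biometrika} \textbf{61}, 17--30.
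\item Khan, S. \& Tamer, E. (2007). Partial rank estimation of duration models with general forms of censoring. \emph{J. Econometrics} \textbf{136}, 251--280.
\item Lee, S. (2008). Estimating panel data duration models with censored data. \emph{Econometric Theory} \textbf{24}, 1254--1276.
\item Patilea, V. \& Rolin, J.-M. (2006). Product-limit estimators of the survival function for two modified forms of current-status data. \emph{Bernoulli} \textbf{12}, 801--819.
\item Rasch, G. (1960). \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. Danish Institute for Educational Research, Copenhagen.
\item Ridder, G. \& Tunal\i, \.I. (1999). Stratified partial likelihood estimation. \emph{J. Econometrics} \textbf{92}, 193--232.
\end{description}

\end{document}
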